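\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Log-linear Model for Dual System Estimation:\\ A Short Proof of Lu's Fixed Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Two incomplete lists of a population, once linked, can be used to estimate how many people both lists miss. When each list also sorts its members into categories, some category labels go unobserved, and the estimate can be computed by fitting a loglinear model with the EM algorithm \cite{dlr}. This approach was introduced in \cite{zwane} and developed in \cite{vdh2012,vdh2018,vdh2022}.

Every EM iteration contains a Poisson regression, which is slow when there are many categories. Lu \cite[Theorem 4.1]{lu} showed that for the maximal model the regression can be bypassed: positive fixed points of three smaller arithmetic maps combine into a fixed point of the whole algorithm. Lu's proof, the only earlier one I know of, uses two lemmas on marginal totals, solves a linear system made of sixteen families of equations, and finishes with a third lemma that needs the Hessian of the likelihood and the rank of the design matrix.

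This document proves the same theorem, under the same hypotheses, from two observations:
\begin{itemize}
\item the step that distributes the observed counts multiplies each cell by a factor, and this factor agrees term by term with the one used by the corresponding smaller map;
\item one formula gives the logarithm of the entire constructed table, and it shows that the Poisson likelihood can be maximized in every cell at once.
\end{itemize}
Sections \ref{sec:model} to \ref{sec:assumptions} give the definitions and the statement, largely in the notation of \cite{lu}. The whole proof is in Section \ref{sec:proof}, and it uses no lemma or cited result. Section \ref{sec:converse} adds a converse, on which the proof does not depend.

\section{Loglinear Model for Two Data Sources}\label{sec:model}

The cells of the complete table are indexed by
\[
Ind_{full}=\{0,1\}^2\times\{1,\dots,n_A\}\times\{1,\dots,n_B\}.
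\]
In a cell $(i,j,k,\ell)$, the coordinates $i$ and $j$ indicate presence in sources $A$ and $B$, while $k$ and $\ell$ are the categories under $A$ and $B$. The cells with a given $(i,j)$ form the quadrant $Ind_{i,j}$, which has rows numbered by $k$ and columns numbered by $\ell$. The data are finitely many counts $x_{\mathbf u}\geq 0$, $\mathbf u\in Ind_{data}$. Each data index $\mathbf u$ also begins with a pair $(i,j)$, but its categories may be unknown. The set $CD(\mathbf u)\subseteq Ind_{full}$ lists the cells to which the people counted in $x_{\mathbf u}$ might belong.

In the \textbf{maximal} model, the complete counts are independent Poisson variables with log means
\begin{equation}\label{eq:model}
\eta_{i,j,k,\ell}(\mathbf\Lambda)=\lambda_0+\lambda^A_i+\lambda^B_j+\lambda^a_k+\lambda^b_\ell+\lambda^{Ab}_{i,\ell}+\lambda^{Ba}_{j,k}+\lambda^{ab}_{k,\ell}.
\end{equation}
A parameter is set to zero if one of its subscripts is $i=0$, $j=0$, $k=1$ or $\ell=1$. The remaining parameters, including the intercept $\lambda_0$, are free and form the vector $\mathbf\Lambda$.

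\section{EM Algorithm}\label{sec:em}

One iteration of the algorithm is the map $DIST\circ UE\circ PR$ on tables $\mathbf z=(z_{\mathbf v})_{\mathbf v\in Ind_{full}}$. The regression step $PR$ returns a maximizer $\mathbf\Lambda$ of
\begin{equation}\label{eq:objective}
\sum_{\mathbf v\in Ind_{full}}\Big[z_{\mathbf v}\,\eta_{\mathbf v}(\mathbf\Lambda)-e^{\eta_{\mathbf v}(\mathbf\Lambda)}\Big],
\end{equation}
and $UE(\mathbf\Lambda)$ is the table of means $e^{\eta_{\mathbf v}(\mathbf\Lambda)}$. Then $DIST$ shares each count $x_{\mathbf u}$ among the cells of $CD(\mathbf u)$ in proportion to their current values, leaving unchanged the cells that lie in no $CD(\mathbf u)$.

This sharing rule, a self-consistency update of the kind studied in \cite{turnbull}, will be used on several index sets. Let $\mathbf z$ be a positive vector on a finite set, let $C(\mathbf u)$ be a subset of that set for each $\mathbf u\in Ind_{data}$, and write $\mathbf z(S)=\sum_{w\in S}z_w$. \emph{Distribution over $C$} is the map that multiplies each entry $z_v$ by the factor
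\begin{equation}\label{eq:factor}
F(v;\mathbf z,C)=
\begin{cases}
1&\text{if no }C(\mathbf u)\text{ contains }v,\\[4pt]
\displaystyle\sum_{\mathbf u:\,v\in C(\mathbf u)}\frac{x_{\mathbf u}}{\mathbf z(C(\mathbf u))}&\text{otherwise.}
\end{cases}
\end{equation}
A positive vector is therefore fixed exactly when all its factors equal 1. The map $DIST$ is distribution over $CD$. This is definition (18) of \cite{lu} with $z_v$ taken outside the sum; the terms with $x_{\mathbf u}=0$, which are omitted there, contribute nothing.

\section{Alternative Fixed Point Method}\label{sec:method}

Lu's method first looks for three positive arrays: the entries $\mathbf m=(m_{k,\ell})$ of quadrant $Ind_{1,1}$, the row totals $\mathbf r=(r_k)$ of $Ind_{1,0}$, and the column totals $\mathbf c=(c_\ell)$ of $Ind_{0,1}$. With $m_{k,:}$ and $m_{:,\ell}$ denoting the row and column totals of $\mathbf m$, it then builds a complete table $\mathbf y$ by
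\begin{equation}\label{eq:construction}
y_{1,1,k,\ell}=m_{k,\ell},\qquad
y_{1,0,k,\ell}=r_k\frac{m_{k,\ell}}{m_{k,:}},\qquad
y_{0,1,k,\ell}=c_\ell\frac{m_{k,\ell}}{m_{:,\ell}},\qquad
y_{0,0,k,\ell}=\frac{y_{1,0,k,\ell}\;y_{0,1,k,\ell}}{y_{1,1,k,\ell}}.
\end{equation}
These patterns had been noticed in fitted examples. The proportionality is pointed out in \cite[Section 3.2]{vdh2012}, and the last formula appears in the two-register analysis of \cite{vdh2022}.

\section{Assumptions}\label{sec:assumptions}

The four Structural Assumptions of \cite{lu} can be stated as follows.
\begin{enumerate}[label=S\arabic*]
\item\label{S1} The model is the maximal model (\ref{eq:model}).
\item\label{S2} If $\mathbf u$ begins with $(i,j)$, then $CD(\mathbf u)\subseteq Ind_{i,j}$.
\item\label{S3} No set $CD(\mathbf u)$ meets $Ind_{0,0}$.
\item\label{S4} If $\mathbf u$ begins with $(1,0)$ and $CD(\mathbf u)$ contains a cell of $Ind_{1,0}$, then it contains that cell's whole row. If $\mathbf u$ begins with $(0,1)$ and $CD(\mathbf u)$ contains a cell of $Ind_{0,1}$, then it contains that cell's whole column.
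\end{enumerate}

By \ref{S2}, the $Ind_{1,1}$ entries of $DIST(\mathbf z)$ are a function of the $Ind_{1,1}$ entries of $\mathbf z$ alone. This function is called $DIST_{match}$. The maps $DIST_{B=0}$ and $DIST_{A=0}$ act on vectors of length $n_A$ and $n_B$, and are distribution over the sets
\[
CD_{B=0}(\mathbf u)=\{k:(1,0,k,1)\in CD(\mathbf u)\}
\qquad\text{and}\qquad
CD_{A=0}(\mathbf u)=\{\ell:(0,1,1,\ell)\in CD(\mathbf u)\}
\]
respectively. These are the explicit formulas in (27) and (28) of \cite{lu}. No relation between these two maps and $DIST$ is taken for granted.

\begin{theorem}[Lu]\label{thm:main}
Assume \ref{S1} to \ref{S4}. Let $\mathbf m$, $\mathbf r$ and $\mathbf c$ be positive fixed points of $DIST_{match}$, $DIST_{B=0}$ and $DIST_{A=0}$ respectively. Then the table $\mathbf y$ in (\ref{eq:construction}) is fixed by both $DIST$ and $UE\circ PR$, and therefore by the EM iteration $DIST\circ UE\circ PR$.
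\end{theorem}

The proof in the next section keeps Lu's division into two parts. Two of its ingredients also occur in \cite{lu}: a factor common to a row appears in the proof of Lemma 6.2 there, and the log ratios called $f_k$ and $g_\ell$ below appear in the solution of the linear system. The savings come from how they are used. Comparing factors directly makes it unnecessary to compute the marginal totals of $DIST(\mathbf y)$ and then pass back from totals to cells, which is the work of Lemmas 6.1 and 6.2 of \cite{lu}. Identity (\ref{eq:log}) replaces the linear system. Maximizing cell by cell, the standard argument for a saturated Poisson model (see, e.g., \cite{mn}), replaces Lemma 6.3 and its rank condition.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
\textbf{Part 1: $DIST(\mathbf y)=\mathbf y$.} The table $\mathbf y$ is positive. Its $Ind_{1,1}$ entries are fixed by the hypothesis on $\mathbf m$, and its $Ind_{0,0}$ entries are fixed by \ref{S3}.

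By \ref{S2} and \ref{S4}, a set $CD(\mathbf u)$ that meets $Ind_{1,0}$ is the union of the rows of that quadrant numbered by $CD_{B=0}(\mathbf u)$. By (\ref{eq:construction}), the sum of $\mathbf y$ over row $k$ is $r_k$. So $(1,0,k,\ell)\in CD(\mathbf u)$ if and only if $k\in CD_{B=0}(\mathbf u)$, and in that case $\mathbf y(CD(\mathbf u))=\mathbf r(CD_{B=0}(\mathbf u))$. In either case of (\ref{eq:factor}), it follows that
\begin{equation}\label{eq:same}
F\big((1,0,k,\ell);\mathbf y,CD\big)=F\big(k;\mathbf r,CD_{B=0}\big).
\end{equation}
The right side is 1 because $\mathbf r$ is a positive fixed point, so the $Ind_{1,0}$ entries are fixed. The same argument with columns and $\mathbf c$ applies to $Ind_{0,1}$.

\medskip
\noindent\textbf{Part 2: $UE(PR(\mathbf y))=\mathbf y$.} Put $f_k=\log(m_{k,:}/r_k)$, $g_\ell=\log(m_{:,\ell}/c_\ell)$ and $h_{k,\ell}=\log m_{k,\ell}-f_k-g_\ell$. The four formulas in (\ref{eq:construction}) then read
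\begin{equation}\label{eq:log}
\log y_{i,j,k,\ell}=h_{k,\ell}+jf_k+ig_\ell .
\end{equation}
The right side is of the form (\ref{eq:model}), with the required zeros, on taking
\begin{equation}\label{eq:parameters}
\begin{gathered}
\lambda_0=h_{1,1},\qquad \lambda^a_k=h_{k,1}-h_{1,1},\qquad \lambda^b_\ell=h_{1,\ell}-h_{1,1},\qquad
\lambda^{ab}_{k,\ell}=h_{k,\ell}-h_{k,1}-h_{1,\ell}+h_{1,1},\\
\lambda^B_j=jf_1,\qquad \lambda^{Ba}_{j,k}=j(f_k-f_1),\qquad
\lambda^A_i=ig_1,\qquad \lambda^{Ab}_{i,\ell}=i(g_\ell-g_1).
\end{gathered}
\end{equation}
For each cell $\mathbf v$, the function $t\mapsto y_{\mathbf v}t-e^t$ has derivative $y_{\mathbf v}-e^t$, so it has its unique maximum at $t=\log y_{\mathbf v}$. When $\mathbf z=\mathbf y$, the parameters (\ref{eq:parameters}) thus maximize every summand of (\ref{eq:objective}) at once. Hence the sum attains its maximum, and any maximizer $\mathbf\Lambda$ has $\eta_{\mathbf v}(\mathbf\Lambda)=\log y_{\mathbf v}$ for all $\mathbf v$. That is, $UE(PR(\mathbf y))=\mathbf y$.
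\end{proof}

\section{Supplementary Result}\label{sec:converse}

Theorem \ref{thm:main} leaves room for fixed points of the EM iteration that the construction misses. The same two observations show that there are none.

\begin{proposition}
Assume \ref{S1} to \ref{S4}. Let $\mathbf y$ be a table for which $PR(\mathbf y)$ exists and $DIST(UE(PR(\mathbf y)))=\mathbf y$. Then $\mathbf y$ is given by (\ref{eq:construction}) for some positive fixed points $\mathbf m$, $\mathbf r$, $\mathbf c$ of $DIST_{match}$, $DIST_{B=0}$, $DIST_{A=0}$.
\end{proposition}

\begin{proof}
Let $\boldsymbol\mu=UE(PR(\mathbf y))$, so that $\boldsymbol\mu$ is positive and $\mathbf y=DIST(\boldsymbol\mu)$. By (\ref{eq:model}) and (\ref{eq:parameters}), the arrays $\eta(\mathbf\Lambda)$ form the linear space of all arrays $h_{k,\ell}+jf_k+ig_\ell$ with $h,f,g$ arbitrary. This space contains the indicator of each of the following sets $S$:
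\begin{enumerate}[label=(\alph*)]
\item the cells with $j=0$ and a given $k$;
\item the cells with $i=0$ and a given $\ell$;
\item the four cells with a given $(k,\ell)$.
\end{enumerate}
Differentiating (\ref{eq:objective}), with $\mathbf z=\mathbf y$, along such an indicator at the maximizer gives $\mathbf y(S)=\boldsymbol\mu(S)$.

By \ref{S3}, $\mathbf y=\boldsymbol\mu$ on $Ind_{0,0}$, so (a) shows that the two tables have the same row totals in $Ind_{1,0}$. By \ref{S2} and \ref{S4}, $DIST$ multiplies all cells of such a row by the same factor, which must then be 1. Thus $\mathbf y=\boldsymbol\mu$ on $Ind_{1,0}$, and likewise on $Ind_{0,1}$ by (b). Now (c) gives equality on $Ind_{1,1}$. So $\mathbf y=\boldsymbol\mu$ is positive, is fixed by $DIST$, and satisfies (\ref{eq:log}) for some $h,f,g$.

Let $\mathbf m$ be its $Ind_{1,1}$ quadrant, $\mathbf r$ its row totals in $Ind_{1,0}$, and $\mathbf c$ its column totals in $Ind_{0,1}$. Then $\mathbf m$ is fixed by $DIST_{match}$. The derivation of (\ref{eq:same}) applies to any positive table with row totals $\mathbf r$, so $\mathbf r$ is fixed by $DIST_{B=0}$, and similarly $\mathbf c$ is fixed by $DIST_{A=0}$. Finally, (\ref{eq:log}) gives
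\[
y_{1,0,k,\ell}=m_{k,\ell}e^{-f_k},\qquad y_{0,1,k,\ell}=m_{k,\ell}e^{-g_\ell},\qquad y_{0,0,k,\ell}=m_{k,\ell}e^{-f_k-g_\ell}.
\]
Summing the first equation over $\ell$ and the second over $k$ gives $e^{-f_k}=r_k/m_{k,:}$ and $e^{-g_\ell}=c_\ell/m_{:,\ell}$, and (\ref{eq:construction}) follows.
\end{proof}

\end{document}
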